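# Minimax Extrapolation from Inexact Regularised Solutions of Ill-Conditioned Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An ill-conditioned linear system can be solved by computing regularised solutions for several nuggets and extrapolating to zero. Hegde, Cockayne and Oates (2026) bounded the error of polynomial extrapolation for this task, but their bound is informative only when every nugget lies below the smallest eigenvalue. We determine the best accuracy that any extrapolation method can achieve. Suppose that $n$ solves are available, each with relative error $\delta$ and a nugget no smaller than a given floor. Up to absolute constants, and for all parameter values, the minimax error is $\delta^{\omega}$, where $\omega$ is an explicit ratio of elliptic integrals. Closed-form nuggets and weights attain this error, and the lower bound covers adaptive and nonlinear methods. The result extends to non-symmetric matrices. We also find the best exponent available to polynomial extrapolation, which is strictly smaller than the optimal one.

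## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric with $\lambda_{\min}(A)\ge a>0$, and suppose that $A$ is too poorly conditioned for $x=A^{-1}b$ to be computed directly. One can instead compute
$$x_\sigma:=(A+\sigma I)^{-1}b$$
for several *nuggets* $0<\sigma_1<\dots<\sigma_n$ and extrapolate to $\sigma=0$. Hegde, Cockayne and Oates (2026) use the polynomial estimator $\sum_i\ell_ix_{\sigma_i}$, where $\ell_i$ is the $i$th Lagrange polynomial evaluated at zero. With their scale parameter $h$ absorbed into the nuggets, their main theorem states that
$$\Big\|x-\sum_i\ell_ix_{\sigma_i}\Big\|_\infty\le\Big(1+\sum_i|\ell_i|\Big)\Big(\frac{\sigma_n}{a}\Big)^n\frac{\|b\|_2}{a}.\tag{1}$$

Their premise is that computed solutions $\hat x_\sigma$ are reliable only above a critical nugget $\sigma_\star>0$. We formalise this as
$$\|\hat x_\sigma-x_\sigma\|_2\le\delta\|x_\sigma\|_2\qquad\text{for }\sigma\ge\sigma_\star,\tag{2}$$
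where $0<\delta<1$. Three issues then remain.

1. **Range of validity:** Once $\sigma_n\ge a$, the bound (1) exceeds the error of returning zero. Yet nuggets below $\lambda_{\min}(A)$ reduce the condition number by less than a factor of two.
2. **Inexact data:** Clustering the nuggets near $\sigma_\star$ reduces the extrapolation error but amplifies the errors in (2). The best compromise is not identified.
3. **Optimality:** No lower bound says whether a different estimator could do better.

This paper settles all three. Theorem 1 replaces (1) by the exact minimax relative error. The main result, Theorem 2, determines the minimax error under (2), jointly in $n$, $\delta$, $a$ and $\sigma_\star$. Theorem 3 removes symmetry, and Theorem 4 shows that polynomial extrapolation is suboptimal however its nuggets are placed.

To describe the gap, define the angle
$$\theta:=\arctan\sqrt{a/\sigma_\star}\in(0,\pi/2).$$
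Given enough solves, the optimal error is of order $\delta^{2\theta/\pi}$. The best error of polynomial extrapolation is of order $\delta^{1-\cos\theta}$.

### 1.1 Related Work

**Machine Learning.** Richardson extrapolation has been studied for learning and simulation by Bach (2021) and by Oates, Howey and Karvonen (2026). The closest work is that of Hegde et al. (2026). Besides (1), they bound noise amplification by $\sum_i|\ell_i|$, and they balance the two bounds by rescaling a fixed reference design.

**Numerical Analysis.** Solving a system through shifted systems goes back to Riley (1955), and extrapolation in the regularisation parameter to Groetsch and King (1979). Polynomial extrapolation is closely tied to iterated regularisation (see Hämarik, Palm and Raus, 2010), and the standard remainder formula already sharpens (1) to the relative error $\prod_i\sigma_i/(a+\sigma_i)$. Brezinski et al. (1998) use rational extrapolation. Kindermann (2026) analyses residual-minimising combinations of Tikhonov solutions, with noise in the right-hand side rather than in each solve.

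Blaschke products and Zolotarev poles are standard in rational Krylov methods (Beckermann and Reichel, 2009; Massei and Robol, 2021). Our weights come from Markov's rational analogue of the Chebyshev polynomial (Akhiezer, 1956), so the upper bound in Theorem 1 is an application of classical theory. Our lower bounds use the reflection argument of information-based complexity (Traub and Woźniakowski, 1984).

**Analytic Continuation.** Power laws in the noise level are typical of analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020; Brown and Grabovsky, 2024). For bounded analytic functions observed on a whole radius of the disc, the extremal problem was solved by Heins (1945) and connected to optimal extrapolation by Osipenko (1986). Our limiting exponent $2\theta/\pi$ is the classical harmonic measure of that problem. Osipenko (1983) treats finitely many *given* nodes, and the first step of Proposition 3 is in the spirit of these works.

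To our knowledge, the joint law in Theorem 2 is new. It requires a comparison of all $n$-point designs at a fixed noise level, and a passage between bounded functions and matrices that loses only absolute constants.

## 2 Methodology

Section 2.1 defines the estimator. Sections 2.2 and 2.3 analyse it for exact and inexact data, and Section 2.4 determines how many solves are worthwhile. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\kappa(\cdot)$ for the condition number. For $0<k<1$ let $k'=\sqrt{1-k^2}$ and
$$F(\varphi,k)=\int_0^\varphi\frac{dt}{\sqrt{1-k^2\sin^2t}},\qquad K(k)=F(\pi/2,k),\qquad\mu(k)=\frac\pi2\frac{K(k')}{K(k)}.$$
The Grötzsch function $\mu$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, with $\log(1/k)<\mu(k)<\log(4/k)$. We write $\operatorname{dn}(\cdot,k')$ for the Jacobi elliptic function of modulus $k'$.

### 2.1 Extrapolation Estimator

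**Definition 1 (Extrapolation estimator).** Given $0<\sigma_1<\dots<\sigma_n$, put
$$p_i=\sqrt{1+\sigma_i/a},\qquad\beta=\prod_{i=1}^n\frac{p_i-1}{p_i+1},\qquad E=\frac{2\beta}{1+\beta^2}.$$
The estimator is $\hat x=\sum_iw_i\hat x_{\sigma_i}$, where
$$w_i=2E\,\frac{a+\sigma_i}{\sigma_i}\prod_{j\ne i}\frac{p_j+p_i}{p_j-p_i}.\tag{3}$$

The estimator needs the same solves as polynomial extrapolation. Note that $w_i$ has sign $(-1)^{i-1}$.

### 2.2 Analysis in Exact Arithmetic

**Theorem 1 (Sharp extrapolation error).** *For any distinct positive nuggets and any symmetric $A\succeq aI$,*
$$\underbrace{\Big\|x-\sum_iw_ix_{\sigma_i}\Big\|}_{\text{extrapolation error}}\le E\|x\|\le2\prod_{i=1}^n\Big(\frac{\sigma_i}{4a}\Big)\frac{\|b\|}{a}.$$
*Conversely, let $\tilde x$ be any function of $(b,x_{\sigma_1},\dots,x_{\sigma_n})$. The supremum of $\|x-\tilde x\|_\infty/\|x\|$ over such systems of dimension $n+2$ is at least $E$.*

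For every design, this bound is smaller than (1) by a factor of at least $4^n$, and it holds in a stronger norm. Since $E<1$, it also remains informative when the nuggets exceed $a$.

### 2.3 Analysis in Finite Precision Arithmetic

An *$n$-solve method* is a deterministic procedure that is given $b,a,\sigma_\star,\delta$. It requests vectors $\hat x_\sigma$ for at most $n$ nuggets $\sigma\ge\sigma_\star$ and returns a vector $\tilde x$. Each nugget may depend on earlier replies, and the output may be nonlinear. The minimax error is
$$e_n:=\inf_{\text{methods}}\ \sup\ \frac{\|x-\tilde x\|}{\|b\|/a}.$$
The supremum is over all dimensions, all symmetric $A\succeq aI$, all $b\neq0$ and all replies satisfying (2). The normalisation is that of (1).

**Definition 2 (Elliptic design).** Let $k\in(0,1)$ be the unique solution of
$$\mu(k)\,\mu(\delta^2)=n\pi^2.\tag{4}$$
The *elliptic design* consists of the nuggets
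$$\sigma_i=(a+\sigma_\star)q_i^2-a,\qquad q_i=\frac1{\operatorname{dn}\big((i-1)K(k')/n,\,k'\big)},\qquad i=1,\dots,n.$$
In particular, $\sigma_1=\sigma_\star$.

**Theorem 2 (Minimax total error).** *For all $n\ge1$, $0<\delta<1$ and $a,\sigma_\star>0$,*
$$\frac1{32}\,\delta^{\omega}\le e_n\le4\,\delta^{\omega},\qquad\omega:=\frac{F(\theta,k)}{K(k)}.$$
*The estimator of Definition 1 on the elliptic design achieves the upper bound. The lower bound remains valid if $\delta$ in (2) is replaced by the smaller tolerance $\delta a/(a+\sigma)$.*

The last statement matters because direct solvers become more accurate as the nugget grows. For $\sigma\ge\sigma_\star$ we have
$$\frac a{a+\sigma}\le\frac{\kappa(A+\sigma I)}{\kappa(A+\sigma_\star I)}\le1.$$
Both bounds therefore hold when the tolerance equals $\delta$ at $\sigma_\star$ and then decreases in proportion to the condition number.

### 2.4 Selecting $n$

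**Corollary 1 (Attainable accuracy and its cost).** *We have*
$$\tfrac1{32}\delta^{2\theta/\pi}\le\inf_ne_n\le4\delta^{2\theta/\pi}.$$
*Fix $\theta$, let $L=\log(1/\delta)\to\infty$, and let $n$ depend on $\delta$. Then $e_n=O(\delta^{2\theta/\pi})$ if and only if*
$$n\ge\pi^{-2}L\log L-O(L).$$

## 3 Extensions

Hegde et al. (2026) name semidefinite and non-symmetric matrices as directions for further work. For the first, our estimator applies unchanged, with $a$ serving as a freely chosen spectral threshold.

**Corollary 2 (Semidefinite matrices).** *Let $A$ be symmetric positive semidefinite, let $b$ lie in its range, and let $x$ be the minimum-norm solution. For any $a>0$, let $P_a$ project onto the eigenspaces with eigenvalues below $a$. Under (2), the estimator on the elliptic design satisfies*
$$\|x-\hat x\|\le\|P_ax\|+4\delta^\omega\big(\|x\|^2+x^\top Ax/a\big)^{1/2}.$$

Without symmetry the same law holds, with a smaller angle.

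**Theorem 3 (Non-symmetric matrices).** *Define $e_n$ over all real matrices with $A+A^\top\succeq2aI$. Then the two-sided bound of Theorem 2 holds with $\theta$ replaced by*
$$\theta'=\arcsin\frac{a}{a+\sigma_\star}.$$
*The upper bound is achieved by the nuggets $\sigma_i=(a+\sigma_\star)q_i-a$ and the weights (3), taken with $p_i=1+\sigma_i/a$ and $E=\prod_i(p_i-1)/(p_i+1)$.*

## 4 Assessment Against the Polynomial Baseline

We return to symmetric matrices. Let $e_{\rm poly}$ be the worst-case normalised error of $\sum_i\ell_i\hat x_{\sigma_i}$ under (2), with the infimum taken over all $n$ and all designs in $[\sigma_\star,\infty)$.

**Theorem 4 (Best polynomial extrapolation).** *There is a constant $c_\theta>0$ such that, for all $0<\delta<1$,*
$$c_\theta\,\delta^{1-\cos\theta}\le e_{\rm poly}\le2\,\delta^{1-\cos\theta}.$$

By strict convexity, $1-\cos\theta<2\theta/\pi$ throughout $(0,\pi/2)$. Each exponent is the fraction of the solver's correct digits that survives extrapolation as $\delta\to0$.

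| Nugget floor | Best polynomial extrapolation | Optimal extrapolation |
|---|---|---|
| $\sigma_\star=a/3$ | $1/2$ | $2/3$ |
| $\sigma_\star=a$ | $0.293$ | $1/2$ |
| $\sigma_\star=3a$ | $0.134$ | $1/3$ |
| $\sigma_\star/a\to\infty$ | $\sim a/(2\sigma_\star)$ | $\sim(2/\pi)\sqrt{a/\sigma_\star}$ |

## 5 Discussion

The accuracy available from inexact regularised solutions is governed by one explicit exponent, and a fixed linear combination attains it up to a constant. Once $a,\sigma_\star,\delta,n$ are chosen, the nuggets and weights do not depend on $A$ or $b$, so the combination introduces no obstacle to automatic differentiation.

The analysis takes the floor $\sigma_\star$ as given. The lower bounds concern methods that see $A$ only through regularised solves with right-hand side $b$, so they do not cover iterative refinement. As in (1), no upper bound on the spectrum is assumed. We have not optimised the constants $4$ and $1/32$, and we report no numerical experiments.

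## Appendices

Appendix A.1 collects the function theory that we need. The remaining subsections prove the results of the main text in order.

## A Proofs

### A.1 Preliminary Results

Let $\mathbb H=\{\operatorname{Re}z>0\}$. A *product of degree $m$* is a function
$$G(z)=\prod_{j=1}^m\frac{t_j-z}{t_j+z},\qquad t_j>0,\quad m\ge1.$$
It maps $\mathbb H$ into the unit disc, maps the extended imaginary axis monotonically $m$ times around the unit circle, and satisfies $G(-z)=1/G(z)$.

If $(-1)^jG(\eta_j)\ge\delta$ at points $0<\eta_0<\dots<\eta_m$, then
$$G^{-1}([-\delta,\delta])\subset[\eta_0,\eta_m].\tag{5}$$
Indeed, every value in $(-\delta,\delta)$ has all $m$ of its preimages in that interval. The claim for $\pm\delta$ follows because $G$ is an open map.

Let $\rho$ be the probability measure $dy/(\pi(1+y^2))$ on $\mathbb R$. If $\Phi$ is rational and bounded on $\mathbb H$, and $p>0$, the Poisson and Cauchy formulae give, respectively,
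$$\int\Phi(\mathrm iy)\frac{1+y^2}{p^2+y^2}\,d\rho=\frac{\Phi(p)}p,\tag{6}$$
$$\int\Phi(\mathrm iy)\frac{1-\mathrm iy}{p-\mathrm iy}\,d\rho=\frac{2\Phi(p)}{1+p}.\tag{7}$$

The next result is classical (Akhiezer, 1990, §§50–51; Wachspress, 2013). The relation (4) for its level appears as equation (3.5) of Beckermann and Townsend (2017).

**Proposition 1 (Zolotarev).** *Let $k$ satisfy (4), put $J=[1,1/k]$, and extend Definition 2 by $q_{n+1}=1/k$. Let $Z$ be the product of degree $n$ with zeros $1/\operatorname{dn}((2j-1)K(k')/(2n),k')$, $j=1,\dots,n$. Then $|Z|\le\delta$ on $J$, and $Z(q_j)=(-1)^{j-1}\delta$ for $j=1,\dots,n+1$.*

Thus the $j$th zero of $Z$ exceeds $q_j$, and (5) gives $Z^{-1}([-\delta,\delta])=J$.

**Proposition 2 (Size of $Z$).** *Let $\tau=\sin\varphi$ with $0<\varphi<\pi/2$, and let $\omega=F(\varphi,k)/K(k)$. Then*
$$\tfrac12\delta^\omega<Z(\tau)\le\delta^\omega.$$

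*Proof.* The Schwarz–Christoffel map
$$z\mapsto\int_0^z\frac{d\zeta}{\sqrt{(1-\zeta^2)(1-k^2\zeta^2)}}$$
takes the first quadrant onto a rectangle of width $K(k)$. The imaginary half-axis goes to the left side and $J$ to the right side. Divide its real part by $K(k)$ and reflect evenly in the real axis. The result is harmonic on $\mathbb H\setminus J$, equals $0$ on the imaginary axis and $1$ on $J$, and takes the value $\omega$ at $\tau$. The maximum principle for $\log|Z|$ now gives $Z(\tau)\le\delta^\omega$.

Let $g(w)=\log|(w+\sqrt{w^2-\delta^2})/\delta|\ge0$ be the Green function of $\mathbb C\setminus[-\delta,\delta]$ with pole at infinity. It is at least $\log(1/\delta)$ on the unit circle, and $g\circ Z$ is harmonic on $\mathbb H\setminus J$. Since $Z(\tau)>Z(1)=\delta$, the maximum principle gives
$$(1-\omega)\log(1/\delta)\le g(Z(\tau))<\log(2Z(\tau)/\delta).$$
This is the lower bound. ∎

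The key step is a comparison that covers every design, including those with nodes outside $J$.

**Proposition 3 (Comparison of designs).** *For any $\xi_1,\dots,\xi_n\in[1,\infty)$ and $0<\tau<1$, there is a product $Y$ such that*
$$|Y(\xi_i)|\le\delta\quad(i=1,\dots,n),\qquad Y(\tau)\ge Z(\tau).$$

*Proof.* Maximise $Y(\tau)$ over zeros $(t_1,\dots,t_n)\in[1,\infty]^n$, subject to $|Y(\xi_i)|\le\delta$ for all $i$. An infinite zero contributes the factor $1$. The feasible set is compact and contains $(\xi_1,\dots,\xi_n)$, so a maximiser $Y$ exists. Let $t_1\le\dots\le t_m$ be its finite zeros. Then $1\le m\le n$, and every factor is positive at $\tau$.

*Step 1: $Y$ alternates at level $\delta$.* Suppose that $Y(1)<\delta$. Then $|Y|<\delta$ on $[1,t_1]$. Increase $t_1$ slightly. The constraints in $[1,t_1]$ persist by continuity, $|Y(\xi_i)|$ does not increase when $\xi_i>t_1$, and $Y(\tau)$ increases. This contradicts maximality. Hence $Y(1)\ge\delta$ and $t_1>1$.

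Suppose next that $|Y|<\delta$ on some interval $[t_j,t_{j+1}]$, possibly a single point. The two corresponding factors multiply to $(h-1)/(h+1)$, where
$$h(z)=\frac{t_jt_{j+1}/z+z}{t_j+t_{j+1}}.$$
Replace $h$ by $h_\varepsilon(z)=h(z)+\varepsilon(1/z-z)$ for small $\varepsilon>0$. We have $h_\varepsilon(1)>1$, $h_\varepsilon(t_j)<1$ and $h_\varepsilon(z)\to\infty$ as $z\to\infty$. Thus $(h_\varepsilon-1)/(h_\varepsilon+1)$ is again a product with two zeros in $(1,\infty)$.

At nodes outside $[t_j,t_{j+1}]$ we have $1<h_\varepsilon\le h$, so the constraints persist. At nodes inside, they persist by continuity. But $h_\varepsilon(\tau)>h(\tau)$, which again contradicts maximality.

The zeros are therefore simple, and $|Y|$ reaches $\delta$ between any two consecutive ones. Also $Y(\infty)=(-1)^m$. By (5), the set $J_Y=Y^{-1}([-\delta,\delta])$ is a compact subset of $[1,\infty)$.

*Step 2: a flux identity.* Let $u$ be the continuous function on the closed unit disc that equals $1$ on $[-\delta,\delta]$, vanishes on the circle and is harmonic elsewhere. It is the Green potential of a positive measure on $[-\delta,\delta]$. Hence it is superharmonic in the disc and strictly decreasing on $[\delta,1]$. Put
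$$D=u\circ Z-u\circ Y.$$
This function is continuous, symmetric under conjugation, and zero on the extended imaginary axis. It is nonnegative on $J$, subharmonic on $\mathbb H\setminus J$, and harmonic on $\mathbb H\setminus(J\cup J_Y)$.

Let $c>0$ be the integral of the inward normal derivative of $u$ around the circle. The products $Z$ and $Y$ cover the circle $n$ and $m$ times. With $\partial_\nu$ the normal derivative into $\mathbb H$, conformal invariance therefore gives
$$\int_{\mathbb R}\partial_\nu D(\mathrm iy)\,dy=(n-m)c\ge0.\tag{8}$$

*Step 3: conclusion.* Both $Y(\tau)$ and $Z(\tau)$ lie in $(\delta,1)$, so it suffices to prove $D(\tau)\ge0$. Suppose otherwise, and let $\Omega$ be the component of $\{D<0\}$ containing $\tau$. It is symmetric under conjugation and misses $J$. It must meet $J_Y$, since otherwise $D$ would be harmonic on $\Omega$ with zero boundary values. Hence $\Omega$ contains a real point $t>1/k$.

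Join $\tau$ to $t$ in $\Omega$ and fold the path into the closed upper half-plane. Together with its mirror image, it forms a closed curve $\Gamma\subset\Omega$ of winding number $\pm1$ about every point of $J$.

The unbounded component of $\mathbb C\setminus\Gamma$ thus misses $J$ and contains the imaginary axis. On its intersection with $\mathbb H$, the maximum principle gives $D\le0$. Consequently $\partial_\nu D\le0$ on the axis, and (8) forces $\partial_\nu D=0$ there.

Both $D$ and its normal derivative now vanish on the axis. By reflection and analytic continuation, $D$ vanishes on the connected set $\mathbb H\setminus(J\cup J_Y)$. This set contains $\tau$, a contradiction. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Let $B$ be the product with zeros $p_1,\dots,p_n$, so that $B(1)=\beta$. Define
$$r(\lambda)=\frac E2\big(B(z)+B(-z)\big),\qquad z^2=1-\lambda/a.$$
The right side is even in $z$, so $r$ is rational in $\lambda$. Its only poles are simple ones at the points $-\sigma_i$, it is bounded at infinity, and $r(0)=1$. Therefore
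$$r(\lambda)=1-\sum_iw_i\frac{\lambda}{\lambda+\sigma_i}\tag{9}$$
for some coefficients $w_i$. Use $\lambda/(\lambda+\sigma_i)=(1-z^2)/(p_i^2-z^2)$, multiply by $p_i-z$, and let $z\to p_i$. This gives
$$Ep_i\prod_{j\ne i}\frac{p_j+p_i}{p_j-p_i}=w_i\frac{p_i^2-1}{2p_i},$$
which is (3). Hence $x-\sum_iw_ix_{\sigma_i}=r(A)x$. For $y\ge0$,
$$r(a+ay^2)=E\operatorname{Re}B(\mathrm iy)=E\cos\Big(2\sum_i\arctan(y/p_i)\Big).\tag{10}$$
So $\|r(A)x\|\le E\|x\|$. The second inequality follows from $\|x\|\le\|b\|/a$, $E\le2\beta$ and $(p_i-1)/(p_i+1)\le(p_i^2-1)/4$.

*Lower bound.* By (10), there are points $a=\lambda_0<\dots<\lambda_{n-1}$ with $r(\lambda_j)=(-1)^jE$, and $r(\infty)=(-1)^nE$. For large $t$, put $\lambda_n=t$, $\lambda_{n+1}=t^2$ and
$$c_j=\frac{\prod_i(\lambda_j+\sigma_i)}{\lambda_j\prod_{l\ne j}(\lambda_l-\lambda_j)},\qquad j=0,\dots,n+1.$$
Then $c_j$ has sign $(-1)^j$, while $|c_n|\sim t^{-3}$ and $|c_{n+1}|\sim t^{-4}$. A divided difference on $n+2$ points annihilates polynomials of degree at most $n$, so
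$$\sum_jc_j\lambda_j=0,\qquad\sum_jc_j\frac{\lambda_j}{\lambda_j+\sigma_i}=0\quad(i=1,\dots,n).$$
Rescale so that $\sum_j|c_j|=1$. Then $c_{n+1}\to0$ as $t\to\infty$, and (9) gives $\sum_jc_j=\sum_jc_jr(\lambda_j)\to E$.

Take $A=\operatorname{diag}(\lambda_j)$, $x=(|c_j|^{1/2})_j$, $b=Ax$ and $v=((-1)^j|c_j|^{1/2})_j$. The unit vector $v$ is orthogonal to $b$ and to every $x_{\sigma_i}$. With $Q=I-2vv^\top$, the systems $(A,b)$ and $(QAQ,b)$ therefore give identical data. Their solutions have unit norm and differ by $2(\sum_jc_j)v$.

Rotate both systems so that $v$ is a coordinate vector. Any estimator then has $\|\cdot\|_\infty$-error at least $\sum_jc_j$ on one of them. ∎

### A.3 Proof of Theorem 2

Put $\tau=\sin\theta=\sqrt{a/(a+\sigma_\star)}$ and $\gamma=Z(\tau)$.

*Upper bound.* On the elliptic design, $\tau p_i=q_i$. The product $G(z)=Z(\tau z)$ satisfies $G(1)=\gamma$ and $G(p_i)=(-1)^{i-1}\delta$. Its $i$th zero exceeds $p_i$, so $\beta\le\gamma$.

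The values $G(p_i)$ and the weights $w_i$ have the same signs. Hence
$$S:=\delta\sum_i\frac{|w_i|}{p_i}=\sum_iw_i\frac{G(p_i)}{p_i}.$$
By (6), (9) and (10),
$$\gamma-S=\int G(\mathrm iy)\,r(a+ay^2)\,d\rho=E\int\operatorname{Re}G(\mathrm iy)\operatorname{Re}B(\mathrm iy)\,d\rho.$$
Applying (6) to $B^2$ with $p=1$ gives $\int(\operatorname{Re}B(\mathrm iy))^2d\rho=(1+\beta^2)/2$, and likewise for $G$. By Cauchy–Schwarz and $\beta\le\gamma$,
$$|\gamma-S|\le\beta\sqrt{\frac{1+\gamma^2}{1+\beta^2}}\le\gamma.$$
We conclude that
$$E\le2\gamma,\qquad S\le2\gamma.\tag{11}$$
Since $\|x_{\sigma_i}\|\le\|b\|/(ap_i^2)\le\|b\|/(ap_i)$, Theorem 1 and Proposition 2 give
$$\|x-\hat x\|\le E\|x\|+\delta\sum_i|w_i|\,\|x_{\sigma_i}\|\le(E+S)\frac{\|b\|}a\le4\delta^\omega\frac{\|b\|}a.$$

*Lower bound.* By scaling, take $a=1$. We fix one system before the method is run. We then construct a second system that is consistent with the same replies.

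*Step 1: the first system.* Let $\mathcal H$ be the real Hilbert space of complex functions $f\in L^2(\rho)$ with $f(-y)=\overline{f(y)}$, under the inner product $\int\bar fg\,d\rho$. Let $y_*$ denote $y$ rounded towards zero on a finite symmetric grid containing $0$. By dominated convergence, the grid can be chosen to make
$$\eta:=\int\frac{y^2-y_*^2}{1+y^2}\,d\rho$$
arbitrarily small. Using Proposition 2, we arrange that
$$\eta\le\delta/8,\qquad\gamma/16-\eta\ge\delta^\omega/32.$$

Let $\mathcal H_*\subset\mathcal H$ be the finite-dimensional subspace of functions of $y_*$. On $\mathcal H_*\oplus\mathbb R$, let $A$ multiply the first component by $1+y_*^2$ and fix the second. Let $b=1\oplus0$. Then $A$ is symmetric, $A\succeq I$ and $\|b\|=1$. With $p=\sqrt{1+\sigma}$ we have $x_\sigma=(p^2+y_*^2)^{-1}\oplus0$, and
$$\|x_\sigma\|\ge\int\frac{d\rho}{p^2+y^2}=\frac1{p(1+p)}\ge\frac1{2(1+\sigma)}.\tag{12}$$

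Run the method on this system with exact replies. Let $\sigma_i$ be the nuggets it requests, and put $p_i=\sqrt{1+\sigma_i}$. Apply Proposition 3 with $\xi_i=\tau p_i\ge1$, and now let $G(z)=Y(\tau z)$. Then $|G(p_i)|\le\delta$ and $G(1)\ge\gamma$.

*Step 2: a direction that the replies barely detect.* Define
$$V(z)=G(z)\frac{1-z}{(1+z)^3},\qquad v(y)=\overline{V(\mathrm iy)},$$
and identify $v\in\mathcal H$ with $v\oplus0$. Then $|v(y)|=1/(1+y^2)$, so $\|v\|\le1$. Formula (6) gives $\langle v,b\rangle=V(1)=0$. Applied to $\Phi=G/(1+z)^4$, it also gives
$$\int\frac{V(\mathrm iy)}{p^2+y^2}\,d\rho=\frac{G(p)}{p(1+p)^4}.$$
Replacing $y$ by $y_*$ in the denominator changes the integral by at most $\eta/p^4$. Since $(1+p)^4\ge8p^3$, we obtain
$$|\langle v,x_{\sigma_i}\rangle|\le\frac{\delta}{4(1+\sigma_i)^2},\qquad\langle v,x\rangle\ge\frac\gamma{16}-\eta\ge\frac{\delta^\omega}{32}.\tag{13}$$

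*Step 3: the second system.* Project $v$ onto $\mathcal H_*$, and use the extra coordinate to complete the projection to a unit vector $\tilde v$. Inner products with $b$ and with every $x_\sigma$ are unchanged. Put $Q=I-2\tilde v\tilde v^\top$. Since $Qb=b$, the system $(QAQ,b)$ has regularised solutions $Qx_\sigma$. By (12) and (13),
$$\|x_{\sigma_i}-Qx_{\sigma_i}\|=2|\langle v,x_{\sigma_i}\rangle|\le\frac\delta{1+\sigma_i}\|Qx_{\sigma_i}\|.$$
The same replies are thus admissible for the second system, even under the smaller tolerance. Given these replies, the method makes the same requests and returns the same vector. By (13), $\|x-Qx\|\ge\delta^\omega/16$, so its error on one of the two systems is at least $\delta^\omega/32$. ∎

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The integrand defining $F$ is strictly increasing on $[0,\pi/2]$, so $\omega<2\theta/\pi$. Expanding it at $k=0$ gives
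$$\frac{2\theta}\pi-\omega=\frac{\sin2\theta}{4\pi}k^2+O(k^4).$$
By (4), $k\to0$ as $n\to\infty$, and the first claim follows from Theorem 2.

Since also $\omega\to0$ as $k\to1$, the ratio $(2\theta/\pi-\omega)/k^2$ lies between two positive constants depending only on $\theta$. By Theorem 2, $e_n=O(\delta^{2\theta/\pi})$ is therefore equivalent to $k^2L=O(1)$. This is in turn equivalent to $2\mu(k)\ge\log L-O(1)$. Finally, (4) gives $2\mu(k)=n\pi^2/(L+O(1))$. ∎

*Proof of Corollary 2.* For $0\le\lambda<a$ we have $z\in(0,1]$ and $B(z)\in[\beta,1)$, so $0<r(\lambda)\le1$. Hence $\|r(A)x\|\le\|P_ax\|+E\|x\|$.

For all $\lambda\ge0$ we have $\lambda/(\lambda+\sigma_i)\le\max(1,\lambda/a)^{1/2}/p_i$. The numerical error is thus at most $S(\|x\|^2+x^\top Ax/a)^{1/2}$. Now apply (11) and Proposition 2. ∎

### A.5 Proof of Theorem 3

Scale so that $a=1$. In this proof $p=1+\sigma$, $\tau=\sin\theta'=1/(1+\sigma_\star)$, $\gamma=Z(\tau)$ and $\omega=F(\theta',k)/K(k)$.

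*Upper bound.* Again $\tau p_i=q_i$. Let $B$ be the product with zeros $p_i$, so that $E=B(1)\le\gamma$. Define $r(\lambda)=EB(\lambda-1)$. Then $r(0)=1$, and comparison of residues gives (9) with the stated weights.

The matrix $T=A-I$ satisfies $T+T^\top\succeq0$. Thus $\|(p_iI-T)f\|\le\|(p_iI+T)f\|$ for every $f$, and each factor of $B(T)$ is a contraction. Hence $\|r(A)x\|\le E\|b\|$. The same hypothesis gives $\|x_{\sigma_i}\|\le\|b\|/p_i$.

Apply (7) to $G(z)=Z(\tau z)$. Since $|r(1-\mathrm iy)|=E$,
$$\delta\sum_i\frac{|w_i|}{p_i}\le\sum_iw_i\frac{2G(p_i)}{1+p_i}=\gamma-\int G(\mathrm iy)\,r(1-\mathrm iy)\,d\rho\le2\gamma.$$
The total error is at most $3\gamma\|b\|\le3\delta^\omega\|b\|$.

*Lower bound.* Repeat the construction of Appendix A.3 with three changes:

- Let $A$ multiply $\mathcal H_*$ by $1-\mathrm iy_*$, so that $A+A^\top=2I$.
- Take $\eta=\int|y-y_*|(1+y^2)^{-1}d\rho$.
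- Replace $V$ by $V/2$.

Now $x_\sigma=(p-\mathrm iy_*)^{-1}\oplus0$ has squared norm at least $1/(p(1+p))$. So $\|x_\sigma\|\ge1/(2(1+\sigma))$, as in (12). Applying (7) to $\Phi=G/(2(1+z)^3)$ gives, for the new $V$,
$$\int\frac{V(\mathrm iy)}{p-\mathrm iy}\,d\rho=\frac{G(p)}{(1+p)^4}.$$
Rounding the denominator changes this by at most $\eta/p^2$, and $(1+p)^4\ge16p^2$. Thus (13) holds again, and Step 3 applies unchanged. ∎

### A.6 Proof of Theorem 4

Write $s=\sigma_\star$ and $R=1/\cos\theta=\sqrt{1+a/s}$. The interpolation remainder for $\sigma\mapsto\lambda/(\lambda+\sigma)$ is
$$r_0(\lambda):=1-\sum_i\ell_i\frac\lambda{\lambda+\sigma_i}=\prod_i\frac{\sigma_i}{\lambda+\sigma_i}.$$
The worst-case normalised error of a design is therefore
$$r_0(a)+\delta M,\qquad M:=\sum_i|\ell_i|\frac a{a+\sigma_i}.\tag{14}$$
Indeed, the triangle inequality gives this as an upper bound, and $A=aI$ with aligned errors attains it.

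*Lower bound.* Substitute $\lambda=s(\zeta^2-1)$ for $\zeta\in\mathbb H$. The points $\zeta=1$ and $\zeta=R$ correspond to $\lambda=0$ and $\lambda=a$. With $\ell_i^\pm=\max(\pm\ell_i,0)$, put
$$u_\pm(\zeta)=\sum_i\frac{\ell_i^\pm\,\zeta}{\zeta^2+\sigma_i/s-1},\qquad\Psi=\big(1+\sqrt{u_+}+\sqrt{u_-}\big)^2.$$
Since $\sigma_i\ge s$, each $u_\pm$ either vanishes identically or has positive real part. Hence $\Psi$ is analytic, and $\operatorname{Re}\sqrt{u_\pm}\ge\sqrt{|u_\pm|/2}$. From $\zeta r_0=\zeta-(\zeta^2-1)(u_+-u_-)$ we obtain
$$\frac{|\zeta r_0|}{|1+\zeta|^2}\le1+|u_+|+|u_-|\le2|\Psi|.$$

The function $r_0$ has no zeros or poles for $\zeta\in\mathbb H$. Consequently
$$U=\log\frac{2|\Psi|\,|1+\zeta|^2}{|\zeta r_0|}$$
is harmonic and nonnegative. Harnack's inequality in $\mathbb H$ gives $U(R)\le R\,U(1)=R\log(8\Psi(1))$.

Termwise comparison gives $u_\pm(R)\ge u_\pm(1)/R$, so $\Psi(R)\ge\Psi(1)/R$. Together with $(1+R)^2\ge4R$, this yields
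$$r_0(a)\ge R^{-1}(8\Psi(1))^{1-R}.$$
Also, because $s/\sigma_i\le(a+s)/(a+\sigma_i)$,
$$\Psi(1)\le3\Big(1+\sum_i|\ell_i|\frac s{\sigma_i}\Big)\le3\Big(1+\frac M{\sin^2\theta}\Big).$$

If $M\ge\delta^{-1/R}$, the second term of (14) is at least $\delta^{1-1/R}$. Otherwise the first term is at least $c_\theta\delta^{1-1/R}$, where $c_\theta=R^{-1}(48/\sin^2\theta)^{1-R}<1$.

*Upper bound.* Choose $t>0$ with $e^{-Rt}=\delta$. Take as nuggets the $N+1$ Chebyshev extreme points of $[s,s+\Delta]$, where $\Delta=4sN^2/t^2$. Define $\phi_\lambda>0$ by $\cosh\phi_\lambda=1+2(s+\lambda)/\Delta$. Then $N\phi_0\to t$ and $N\phi_a\to Rt$ as $N\to\infty$.

The $\ell_i$ alternate in sign, so interpolating the Chebyshev polynomial of degree $N$ gives
$$M\le\sum_i|\ell_i|=\cosh(N\phi_0)\longrightarrow\cosh t\le e^t.$$
The node polynomial $\prod_i(\lambda+\sigma_i)$ is a constant multiple of $\sinh\phi_\lambda\,\sinh(N\phi_\lambda)$. Hence
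$$r_0(a)\longrightarrow\frac{\sinh t}{R\sinh(Rt)}\le e^{-(R-1)t}.$$
By (14), $e_{\rm poly}\le e^{-(R-1)t}+\delta e^t=2\delta^{1-1/R}$. ∎
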